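\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\NRM}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Av}{Av}

\title{Learning shared linear representations with convex losses:\\ a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Even and Massouli\'e showed that when the optima of $n$ convex tasks in $\R^d$ span at most $r$ dimensions, rank-constrained empirical risk minimization with $m$ samples per task has excess risk of order $\sqrt{r(d+n)/(nm)}$, up to logarithmic factors. Under strong convexity, its squared error is of order $r(d+n)/(nm)$, again up to logarithms. We give a short, self-contained proof of this theorem. It rests on an elementary inequality that bounds the oscillation of a function on a convex set by one exponential average of its directional derivatives, and it uses no nets, covering numbers or Bregman divergences. The proof also removes the logarithmic factors, gives explicit constants, and needs no Lipschitz condition on gradients or Hessians. The bound for clustered tasks follows in the same way.
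\end{abstract}

\section{Introduction}

A task with fewer samples than parameters can still be learnt if it shares structure with many other tasks. We study this effect in the convex model of \citet{EM}. There are $n$ tasks, and task $i$ comes with a convex loss $F_i(\cdot,\xi)$ on $\R^d$ and samples $\xi_{i1},\dots,\xi_{im}$ from a law $\cD_i$. All $nm$ samples are independent. The risk of task $i$ is $f_i(w)=\E F_i(w,\xi_i)$, where $\xi_i\sim\cD_i$. A matrix of models $W=(w_1|\dots|w_n)\in\R^{d\times n}$ has population and empirical risks
\begin{equation*}
f(W)=\frac1n\sum_{i=1}^n f_i(w_i)\,,\qquad \cL(W)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m F_i(w_i,\xi_{ij})\,.
\end{equation*}
Let $w_i^\star$ be a minimizer of $f_i$, and let $W^\star=(w_1^\star|\dots|w_n^\star)$. The shared structure takes one of two forms.

\begin{assumption}[Low rank]\label{hyp:rank}
We have $W^\star=U^\star V^\star$, where $U^\star\in\R^{d\times r}$ has orthonormal columns and $V^\star\in\R^{r\times n}$.
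\end{assumption}

\begin{assumption}[Clusters]\label{hyp:cluster}
The matrix $W^\star$ has at most $r$ distinct columns.
\end{assumption}

The main result of \citet[Theorem 1]{EM} is that, under Assumption~\ref{hyp:rank}, minimizing $\cL$ over bounded matrices of rank at most $r$ succeeds once $nm$ exceeds $r(d+n)$ by logarithmic factors. Our purpose is to prove this more simply.

\subsection{Related works}

\paragraph{Shared linear representations.}
\citet{MPR} treat Lipschitz losses, and \citet{Du} and \citet{TJJ} give guarantees for multi-task regression. More recently, \citet{DDF} obtained near-optimal rates for a first-order method in linear regression, and \citet{CCK} obtained sharp or nearly sharp subspace rates for spectral estimators in linear and single-index models. These results do not cover the general convex losses considered here. We know of no proof of the theorem of Even and Massouli\'e other than their own.

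\paragraph{The original proof.}
That proof goes through five lemmas \citep[Lemmas 2--6]{EM}. It splits the deviation of $\cL$ from $f$ into a linear term and a Bregman remainder, and applies a Bernstein-type inequality to each. Three nets make these bounds uniform: one on a segment, one on low-rank matrices and one on pairs of such matrices. The last two rely on the covering estimate of \citet{CP}. The discretization errors are then controlled by Lipschitz constants for the gradient and the Hessian, and by a further event that bounds the largest sample gradient.

\paragraph{Suprema through averages.}
Our ingredients have classical sources. Comparing a function with its mean by integrating along segments is the usual proof of Morrey's inequality \citep[Lemma 7.16]{GT}. Bounding a random process by a deterministic integral inequality and Fubini's theorem is the method of \citet{GRR}. Shrinking a convex set towards a point, at the price of a volume ratio, is the device of \citet{BK}. Adding a centered perturbation to the argument of a linear form and then changing measure is a PAC-Bayesian technique \citep{CG}; see \citet{Oli} for quadratic forms and \citet{Nak} for logistic regression. Lemma~\ref{lem:average} combines these ideas. We have not seen it stated in this form.

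\paragraph{Smooth random fields.}
The closest probabilistic results are those of \citet{Spo}, also presented by \citet[Section 5.2]{BS}. They turn exponential moments of the gradient into uniform bounds with no extra logarithm, by chaining with majorizing measures. \citet{AB} combine chaining with PAC-Bayesian bounds. In our argument, the integral $\int_0^1\ln(1/s)\,ds=1$ does the work of the sum over scales.

\subsection{Contributions and outline of the paper}

We derive Theorems 1 and 2 of \citet{EM}, in a sharper form, from two lemmas of a few lines each. The only inequalities taken for granted are those of Jensen, Minkowski and Markov. Two observations make this possible. The first is the averaging inequality of Lemma~\ref{lem:average}, which applies to $f-\cL$ as a whole and leaves no discretization error. The second is that the relevant matrices near $W^\star$ are products $UV$, with $(U,V)$ in a convex set of dimension at most $2r(d+n)$.

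Section~\ref{sec:setting} gives the assumptions, Section~\ref{sec:bounds} states the bounds, and Appendix~\ref{app:proofs} contains the complete proofs. We do not revisit the few-shot, single-sample and nuclear-norm results of \citet{EM}.

\section{Setting, assumptions and notations}\label{sec:setting}

\paragraph{Notations.}
We write $\NRM{\cdot}$ for the Euclidean norm, and $\NRM{\cdot}_F$ and $\NRM{\cdot}_\op$ for the Frobenius and operator norms. The largest Euclidean norm of a column of $W$ is $\NRM{W}_\col$. Thus $\NRM{UV}_F\le\NRM{U}_\op\NRM{V}_F$ and $\NRM{UV}_\col\le\NRM{U}_\op\NRM{V}_\col$. The dimension of a convex set, and the uniform law on it, are taken in its affine hull. The symbols $\P$ and $\E$ always refer to the samples.

\subsection{Main assumptions}\label{sec:hyp}

The following conditions are in force throughout, with constants $B,\sigma_\star,\sigma>0$.

\paragraph{Local functions.}
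We assume that $\NRM{W^\star}_\col\le B$, that each $F_i(\cdot,\xi)$ is convex and $C^2$, and that each $f_i$ is finite. Difference quotients of convex functions are monotone, so we may differentiate under the expectation: $\nabla f_i(w)=\E\nabla F_i(w,\xi_i)$. Being convex and differentiable, $f_i$ is $C^1$.

\paragraph{Gradient and Hessian tails.}
The two stochastic conditions are those of \citet{EM}.

\begin{assumption}[Noise at the optimum]\label{hyp:noise}
For every $i$, every unit vector $u$ and every $\tau\ge0$,
\begin{equation*}
\P\big(\langle\nabla F_i(w_i^\star,\xi_i),u\rangle\ge\tau\big)\le e^{-\tau/(\sigma_\star^2B)}\,.
\end{equation*}
\end{assumption}

\begin{assumption}[Hessian concentration]\label{hyp:hessian}
For every $i$, every $w$ with $\NRM{w}\le B$, all unit vectors $u,v$ and every $\tau\ge0$,
\begin{equation*}
\P\big(\langle u,\nabla^2F_i(w,\xi_i)v\rangle\ge\tau\big)\le e^{-\tau/\sigma^2}\,.
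\end{equation*}
\end{assumption}

In \citet{EM}, Assumption~\ref{hyp:hessian} is printed with $w$ on the unit sphere, but their Lemmas 4 and 6 use it throughout the ball of radius $B$. We state it as it is used.\footnote{The sphere alone cannot suffice. Take $d=n=r=1$, $m=4$, $B=3$, $w^\star=0$ and $F(w,\xi)=\xi\phi(w)$. Here $\xi$ is Bernoulli with mean $1/16$, and $\phi\ge0$ is smooth and convex, has bounded second and third derivatives, and vanishes exactly on $[-2,2]$. The printed conditions hold with arbitrarily small $\sigma$ and $\sigma_\star$. Yet with probability at least $3/4$ we have $\cL\equiv0$, and $w=3$ is an empirical minimizer with excess risk $\phi(3)/16$.} Their Lipschitz conditions on $\nabla f_i$, $\nabla F_i$ and $\nabla^2F_i$ are not needed.

\subsection{Structured estimators and a trivial baseline}

The low-rank and clustered estimators minimize $\cL$ over, respectively,
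\begin{align*}
\cW_{\rm low\,rank}&=\{W:\ \NRM{W}_\col\le B,\ \rank(W)\le r\}\,,\\
\cW_{\rm clustered}&=\{W:\ \NRM{W}_\col\le B,\ W\text{ has at most $r$ distinct columns}\}\,.
\end{align*}
Under the corresponding structural assumption $W^\star$ is feasible, so the estimator $\hat W$ satisfies $\cL(\hat W)\le\cL(W^\star)$. We use nothing else about it.

The assumptions give a baseline that needs no data. Integrating the tail in Assumption~\ref{hyp:hessian} yields $\E\langle u,\nabla^2F_i(w,\xi_i)u\rangle\le\sigma^2\NRM{u}^2$. Since $\nabla f_i(w_i^\star)=0$, taking expectations in Taylor's formula with integral remainder gives $f_i(w)-f_i(w_i^\star)\le\frac{\sigma^2}2\NRM{w-w_i^\star}^2$ for $\NRM w\le B$. Hence
\begin{equation}\label{eq:baseline}
f(W)-f(W^\star)\le2\sigma^2B^2\ \text{ if }\NRM{W}_\col\le B\,,\qquad
\mu\le\sigma^2\ \text{ if $f_i$ is $\mu$-strongly convex.}
\end{equation}

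\section{Statistical bounds on the low-rank and clustered estimators}\label{sec:bounds}

\begin{theorem}\label{thm:rank}
Suppose that Assumption~\ref{hyp:rank} and the conditions of Section~\ref{sec:hyp} hold, and let $t\ge r(d+n)$. With probability at least $1-2e^{-t}$, every $\hat W\in\cW_{\rm low\,rank}$ with $\cL(\hat W)\le\cL(W^\star)$ satisfies
\begin{equation}\label{eq:slow}
f(\hat W)-f(W^\star)\le450\,B^2(\sigma_\star^2+2\sigma^2)\sqrt{\frac t{nm}}
\end{equation}
and, when all the $f_i$ are $\mu$-strongly convex with $\mu>0$,
\begin{equation}\label{eq:fast}
\frac1n\NRM{\hat W-W^\star}_F^2\le450^2\,B^2(\sigma_\star^2+2\sigma^2)^2\,\frac t{\mu^2nm}\,.
\end{equation}
\end{theorem}

Take $t=r(d+n)$ and note that $(\sigma_\star^2+2\sigma^2)^2\le5(\sigma_\star^4+\sigma^4)$. This gives both bounds of \citet[Theorem 1]{EM}, with numerical constants in place of the logarithmic factors. The failure probability is $2e^{-r(d+n)}$, where they allow $4e^{-r(d+n)}+4e^{-nmd}$. There is no restriction on $m$ or on the singular values of $W^\star$.

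\begin{theorem}\label{thm:cluster}
Suppose that Assumption~\ref{hyp:cluster} and the conditions of Section~\ref{sec:hyp} hold, and let $t\ge rd$. With probability at least $1-2r^ne^{-t}$, every $\hat W\in\cW_{\rm clustered}$ with $\cL(\hat W)\le\cL(W^\star)$ satisfies \eqref{eq:slow} and, in the strongly convex case, \eqref{eq:fast}.
\end{theorem}

For $t=rd+n\ln(er)$, the failure probability is at most $2e^{-n}$ and $\frac t{nm}=\frac{rd}{nm}+\frac{\ln(er)}m$. This recovers \citet[Theorem 2]{EM}.

\begin{proof}[Proof sketch for Theorems~\ref{thm:rank} and~\ref{thm:cluster}]
Let $G=f-\cL$. By convexity, $\cL\le\cL(W^\star)$ on the segment from $W^\star$ to $\hat W$, so the excess risk at a point $W$ of this segment is at most $G(W)-G(W^\star)$. We parameterize all possible such points with $\NRM{W-W^\star}_F\le\delta\sqrt n$ by a convex set of dimension at most $2t$ (one set per labeling in the clustered case). On this set, Lemma~\ref{lem:average} bounds the oscillation of $G$ in terms of a single random variable $Z$, and Lemma~\ref{lem:moment} bounds $\E Z$. By Markov's inequality, the oscillation is at most of order $\delta\sqrt{t/(nm)}$. Taking $\delta=2B$ gives \eqref{eq:slow}, and comparing with the growth $\mu\delta^2/2$ of $f$ gives \eqref{eq:fast}.
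\end{proof}

\section*{Conclusion and extensions}

The guarantees for both estimators follow from an exponential moment of the gradient at a fixed point in a fixed direction, together with a count of parameters. The structure of the tasks enters only through a convex parameter set and two bounds on the derivative of the parameterization. The argument is finite-dimensional, since it pays a volume ratio. We leave open whether another averaging measure would replace $d$ by an effective dimension.

\appendix

\section{Proofs of Section~\ref{sec:bounds}}\label{app:proofs}

Throughout, $G=f-\cL$ and $K=B(\sigma_\star^2+2\sigma^2)$.

\subsection{A general averaging lemma}

\begin{lemma}\label{lem:average}
Let $X$ be a $C^1$ function on a Euclidean space, and let $\Theta$ be a nonempty compact convex subset of dimension $p$. Write $\Av$ for the average over three independent uniform points $x,y,z$ of $\Theta$. Then
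\begin{equation*}
\max_\Theta X-\min_\Theta X\le4\ln Z+10p\,,\qquad\text{where}\quad Z=\Av e^{\langle\nabla X(x),\,y-z\rangle}\,.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $a\in\Theta$. For $s\in(0,1]$, set
\begin{equation*}
x_s=a+s(x-a)\,,\qquad y'=\frac{x+y}2\,,\qquad z'=\frac{a+z}2\,.
\end{equation*}
The affine map $(x,y,z)\mapsto(x_s,y',z')$ sends $\Theta^3$ into itself and is block triangular with determinant $(s/4)^p$. So $(x_s,y',z')$ has density at most $(4/s)^p$ with respect to the uniform law on $\Theta^3$. By Jensen's inequality,
\begin{equation*}
\Av\langle\nabla X(x_s),y'-z'\rangle\le\ln\Av e^{\langle\nabla X(x_s),\,y'-z'\rangle}\le\ln Z+p\ln(4/s)\,.
\end{equation*}
Given $x$, the mean of $y'-z'$ is $(x-a)/2$, so the left-hand side equals $\frac12\Av\frac d{ds}X(x_s)$. Integrating over $s\in(0,1]$ gives
\begin{equation*}
\Av X(x)-X(a)\le2\ln Z+2p\ln(4e)\le2\ln Z+5p\,.
\end{equation*}
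Replacing $X$ by $-X$ leaves $Z$ unchanged, because $y$ and $z$ can be exchanged. The same bound therefore holds for $X(b)-\Av X(x)$, for every $b\in\Theta$. Add the two bounds.
\end{proof}

\subsection{Concentration at a fixed point}

The next lemma is the standard moment computation behind Bernstein's inequality \citep[Section 2.8]{BLM}, applied to the gradient.

\begin{lemma}\label{lem:moment}
Let $W,\Delta\in\R^{d\times n}$ be deterministic, with $\NRM{W}_\col\le B$ and $K\NRM{\Delta}_\col\le1/2$. Then
\begin{equation*}
\E\,e^{nm\langle\nabla G(W),\Delta\rangle}\le e^{4mK^2\NRM{\Delta}_F^2}\,.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Delta_i$ be column $i$ of $\Delta$, and let $Y_{ij}=\langle\nabla F_i(w_i,\xi_{ij}),\Delta_i\rangle$. With $u_i=w_i-w_i^\star$, which has norm at most $2B$,
\begin{equation*}
Y_{ij}=\langle\nabla F_i(w_i^\star,\xi_{ij}),\Delta_i\rangle+\int_0^1\langle\Delta_i,\nabla^2F_i(w_i^\star+su_i,\xi_{ij})\,u_i\rangle\,ds\,.
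\end{equation*}
A tail bound $\P(|A|\ge\tau)\le2e^{-\tau/b}$ integrates to $\E|A|^k\le2\,k!\,b^k$. By Assumptions~\ref{hyp:noise} and~\ref{hyp:hessian} in the directions $\pm\Delta_i$, this applies to the first term with $b=\sigma_\star^2B\NRM{\Delta_i}$, and to the integrand with $b=2\sigma^2B\NRM{\Delta_i}$. Minkowski's inequality then gives $\E|Y_{ij}|^k\le2\,k!\,(K\NRM{\Delta_i})^k$. Using $\ln v\le v-1$,
\begin{equation*}
\ln\E\,e^{\E Y_{ij}-Y_{ij}}\le\E\big[e^{-Y_{ij}}-1+Y_{ij}\big]\le2\sum_{k\ge2}(K\NRM{\Delta_i})^k\le4K^2\NRM{\Delta_i}^2\,.
\end{equation*}
The lemma follows, since $nm\langle\nabla G(W),\Delta\rangle=\sum_{i,j}(\E Y_{ij}-Y_{ij})$ and the terms are independent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
Let $\eps=\sqrt{t/(nm)}$, and fix a deterministic radius $\delta\ge2B\eps$. Let $\cW_\delta$ be the set of matrices $W$ that lie on a segment from $W^\star$ to a point of $\cW_{\rm low\,rank}$ and satisfy $\NRM{W-W^\star}_F\le\delta\sqrt n$. The first two steps show that, with probability at least $1-e^{-t}$,
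\begin{equation}\label{eq:deviation}
G(W)-G(W^\star)\le224\,K\eps\delta\qquad\text{for all }W\in\cW_\delta\,.
\end{equation}

\medskip\noindent\emph{Step 1: a convex set of factors.}
Let $V_0\in\R^{2r\times n}$ be $V^\star$ with $r$ zero rows appended, so that $\NRM{V_0}_\col\le B$. Let $\Theta$ be the set of pairs $(U,V)\in\R^{d\times2r}\times\R^{2r\times n}$ such that
\begin{equation*}
UV_0=W^\star\,,\qquad\NRM{U}_\op\le1\,,\qquad\NRM{V}_\col\le B\,,\qquad\NRM{V-V_0}_F\le\delta\sqrt n\,.
\end{equation*}
This set is compact and convex, its dimension is at most $2r(d+n)\le2t$, and $\NRM{UV}_\col\le B$ on it.

Every $W\in\cW_\delta$, including $W^\star$, equals $UV$ for some $(U,V)\in\Theta$. Indeed, $\NRM{W}_\col\le B$, and the columns of $U^\star$ and $W$ together span a space of dimension at most $2r$. Complete $U^\star$ to an orthonormal basis of this space, and pad with zero columns to obtain $U\in\R^{d\times2r}$. For $V=U^\top W$ we have $UV=W$, $UV_0=W^\star$ and $V-V_0=U^\top(W-W^\star)$. Hence $(U,V)\in\Theta$.

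\medskip\noindent\emph{Step 2: averaging.}
We apply Lemma~\ref{lem:average} to
\begin{equation*}
X(U,V)=\lambda nm\,G(UV)\,,\qquad\lambda=\frac{\eps}{8K\delta}\,.
\end{equation*}
Fix $x,y,z\in\Theta$, and write $x=(U,V)$ and $y-z=(\dot U,\dot V)$. Since $\dot UV_0=0$,
\begin{equation*}
\langle\nabla X(x),y-z\rangle=nm\langle\nabla G(UV),\lambda\Delta\rangle\,,\qquad\text{where}\quad\Delta=U\dot V+\dot U(V-V_0)\,.
\end{equation*}
The constraints give $\NRM{\dot U}_\op\le2$, $\NRM{\dot V}_F\le2\delta\sqrt n$ and $\NRM{\dot V}_\col\le2B$, and therefore
\begin{equation}\label{eq:direction}
\NRM{\Delta}_F\le4\delta\sqrt n\,,\qquad\NRM{\Delta}_\col\le6B\,.
\end{equation}
As $\delta\ge2B\eps$, we have $K\NRM{\lambda\Delta}_\col\le3/8$, and Lemma~\ref{lem:moment} yields
\begin{equation*}
\E\,e^{\langle\nabla X(x),\,y-z\rangle}\le e^{64nmK^2\lambda^2\delta^2}=e^t\,.
\end{equation*}
By Fubini's theorem $\E Z\le e^t$, so by Markov's inequality $Z\le e^{2t}$ with probability at least $1-e^{-t}$. On this event, Lemma~\ref{lem:average} gives $\max_\Theta X-\min_\Theta X\le8t+20t$. Since $28t/(\lambda nm)=224K\eps\delta$, this proves \eqref{eq:deviation}.

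\medskip\noindent\emph{Step 3: two choices of radius.}
We finish with the usual localization for convex objectives \citep[see][]{HP}. Let $\hat W$ be as in the theorem. By convexity, $\cL\le\cL(W^\star)$ on the segment $[W^\star,\hat W]$. So \eqref{eq:deviation} implies
\begin{equation}\label{eq:segment}
f(W)-f(W^\star)\le224\,K\eps\delta\qquad\text{for all }W\in[W^\star,\hat W]\text{ with }\NRM{W-W^\star}_F\le\delta\sqrt n\,.
\end{equation}

If $\eps\le1$, take $\delta=2B$ and $W=\hat W$ to obtain \eqref{eq:slow}. If $\eps>1$, then \eqref{eq:slow} already follows from \eqref{eq:baseline}.

In the strongly convex case, take $\delta=450K\eps/\mu$. This is at least $2B\eps$, because $K\ge2B\sigma^2\ge2B\mu$ by \eqref{eq:baseline}. If $\NRM{\hat W-W^\star}_F>\delta\sqrt n$, the segment contains a point $W$ with $\NRM{W-W^\star}_F=\delta\sqrt n$. At this point strong convexity gives
\begin{equation*}
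f(W)-f(W^\star)\ge\frac{\mu\delta^2}2=225\,K\eps\delta\,,
\end{equation*}
which contradicts \eqref{eq:segment}. Hence $\NRM{\hat W-W^\star}_F\le\delta\sqrt n$, which is \eqref{eq:fast}.

We used \eqref{eq:deviation} for at most two deterministic radii, so both conclusions hold together with probability at least $1-2e^{-t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cluster}}

\begin{proof}
Keep $\eps$, $\delta$ and $\lambda$ as above, and define $\cW_\delta$ from $\cW_{\rm clustered}$. For a labeling $\pi:\{1,\dots,n\}\to\{1,\dots,r\}$, let $\Theta_\pi$ be the set of matrices
\begin{equation*}
W=\alpha W^\star+(c_{\pi(1)}|\dots|c_{\pi(n)})\,,\qquad\alpha\in\R\,,\quad c_1,\dots,c_r\in\R^d\,,
\end{equation*}
that satisfy $\NRM{W}_\col\le B$ and $\NRM{W-W^\star}_F\le\delta\sqrt n$. Each $\Theta_\pi$ is compact and convex, contains $W^\star$, and has dimension at most $rd+1\le2t$. Together these sets cover $\cW_\delta$.

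Apply Step 2 to $X=\lambda nm\,G$ on $\Theta_\pi$. The direction is now $\Delta=y-z$, which satisfies \eqref{eq:direction}, so the computation is unchanged. A union bound over the $r^n$ labelings gives \eqref{eq:deviation} with probability at least $1-r^ne^{-t}$, and Step 3 concludes the proof.
\end{proof}

\end{document}
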